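# Lower complexity bounds for contracting trust-region methods with strongly convex composite term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's trust-region variant of the conditional gradient method, which minimizes a model of the composite objective over a contracted feasible set. The smooth part has an $L$-Lipschitz gradient, and the composite term is $\sigma$-strongly convex. We show that for $L\ge\sigma$ no choice of contraction coefficients ensures a linear rate of convergence in the worst case.

For $L>\sigma$, every prescribed nonincreasing sequence of coefficients leaves a residual of order $1/T$ after $T$ steps on some triangle. With exact line search, the worst-case residual is of order exactly $T^{-p}$, where $p=\frac{L+\sigma}{L-\sigma}$. No descent rule, even one chosen in hindsight, improves this exponent by a factor larger than $\pi^2/4$. For $L=\sigma$, the best possible worst-case rate is $e^{-\Theta(\sqrt T)}$. For the second-order scheme with prescribed nonincreasing coefficients, strong convexity gives no acceleration during a number of steps proportional to the condition number. Our examples depend on $T$.

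**Keywords:** convex optimization, lower complexity bounds, conditional gradient method, trust-region method, strong convexity.

## 1 Introduction

**Motivation.** In [10], Nesterov analyzed two conditional gradient methods for minimizing $f+\Psi$, where $f$ is smooth and $\Psi$ has a bounded domain. The method of Type I minimizes the linearized objective over the whole domain and moves towards the solution. The method of Type II first contracts the domain towards the current point, and then minimizes the same model over this trust region. The two schemes coincide for indicator functions, and both converge as $O(1/T)$.

For strongly convex $\Psi$, Section 5 of [10] announces a much faster convergence of conditional gradient methods, and proves the rate $O(1/T^2)$ for Type I. Later this method was shown to converge linearly under suitable step sizes [5, 8]. For Type II, the best bound known to us is still $O(1/T)$ [10, 4].

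The picture is similar for second-order methods. Doikov and Nesterov [3] proved the rate $O(1/T^2)$ for the analogues of both types. They accelerated only the first one under strong convexity, and suggested that it is preferable for this reason. In this paper we ask how much the trust-region schemes can gain from strong convexity.

The available lower bounds do not answer this question. The zigzagging examples [2, 12], the bound for linear optimization oracles [9], and the recent results for strongly convex sets [6, 7] all deal with an indicator function $\Psi$. Nor can an oracle argument exclude a linear rate, since the subproblem of Type II without contraction is precisely the subproblem of Type I.

**Contents.** Section 2 describes the method. In Section 3 we consider prescribed nonincreasing coefficients, which include all rules of [10]. For them, if $L>\sigma$, strong convexity only replaces $L$ by $L-\sigma$ in the leading term of the bound $O(LD^2/T)$. Thus the acceleration of Type I does not extend to Type II.

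In Section 4 we prove that, for $L>\sigma$, exact line search gives the rate $O(T^{-p})$ with $p=\frac{L+\sigma}{L-\sigma}$. A three-dimensional example shows that this exponent is sharp.

In Section 5 the coefficients may be chosen with full knowledge of the problem. For $L>\sigma$ and runs that stay in the initial level set, we get the lower bound $\Omega(T^{-\pi^2p/4})$. For $L\ge\sigma$ and arbitrary runs, we get the lower bound $e^{-O(\sqrt T)}$, which has the right order in the exponent if $L=\sigma$.

Section 6 separates the two second-order methods of [3] for prescribed nonincreasing coefficients.

**Notation.** We work in a finite-dimensional space $\mathbb E$ with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The standard Euclidean norm is $|\cdot|$, and $\mathrm{Ind}_Q$ is the indicator function of a set $Q$. We will need one comparison of sums with integrals.

**Lemma 1** *Let $T\ge2$ and $n=4T^2$. For $0\le t<T$, let $\ell_t:[0,1]\to[-\infty,0]$ be nonincreasing on $[0,\zeta_t]$ and nondecreasing on $[\zeta_t,1]$, where $\zeta_t\in[0,1]$. Then there is a set $J\subseteq\{2T,\dots,n-1\}$ with $|J|\ge n(1-\frac1T)$ such that*

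$$\frac1n\sum_{j\in J}\ell_t\Big(\frac jn\Big)\ \ge\ \int_0^1\ell_t(\xi)\,d\xi,\qquad 0\le t<T. \tag{1.1}$$

**Proof:**
Delete from $\{2T,\dots,n-1\}$ all $j$ with $|\frac jn-\zeta_t|<\frac1n$ for some $t$. At least $n-4T$ indices remain. Fix $t$. Assign to a remaining index $j$ the interval of length $\frac1n$ that starts at $\frac jn$ and extends towards $\zeta_t$. On this interval, $\ell_t\le\ell_t(\frac jn)$. The intervals do not overlap, and $\ell_t\le0$ outside them. □

## 2 Contracting conditional gradient method

Consider the problem

$$\min_x\ \big\{\bar f(x)=f(x)+\Psi(x)\big\}. \tag{2.1}$$

Here $\Psi$ is a closed function with a compact convex domain $Q$ of diameter at most $D$. It is strongly convex with parameter $\sigma>0$:

$$\Psi(\lambda x+(1-\lambda)y)\le\lambda\Psi(x)+(1-\lambda)\Psi(y)-\tfrac\sigma2\lambda(1-\lambda)\|x-y\|^2,\quad x,y\in Q,\ \lambda\in[0,1]. \tag{2.2}$$

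The function $f$ is convex, and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ on $Q$. We denote this class of problems by $\mathcal P(L,\sigma,D)$. Let $x_*$ be the solution, and let $r(x)=\bar f(x)-\bar f(x_*)$.

For $x\in Q$ and $\tau\in[0,1]$, define

$$x(\tau)=\arg\min_y\{\langle\nabla f(x),y\rangle+\Psi(y):\ y\in(1-\tau)x+\tau Q\}.$$

The following scheme is method (3.1) of [10].

> **Conditional Gradient Method, Type II** $\qquad$ (2.3)
>
> 1. Take $x_0\in Q$.
> 2. For $t\ge0$, select $\tau_t\in[0,1]$ and set $x_{t+1}=x_t(\tau_t)$.

For a fixed $x$, we introduce the length of the step, the decrease of the model, and the decrease of the objective:

$$d(\tau)=\|x(\tau)-x\|,\qquad m(\tau)=\langle\nabla f(x),x-x(\tau)\rangle+\Psi(x)-\Psi(x(\tau)),\qquad \Delta(\tau)=\bar f(x)-\bar f(x(\tau)).$$

Our assumptions give

$$d(\tau)\le\tau D,\qquad \Delta(\tau)\ge m(\tau)-\tfrac L2d(\tau)^2,\qquad m(1)\ge r(x). \tag{2.4}$$

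The next statement adds strong convexity to Lemma 2 of [10].

**Lemma 2** *The function $m$ is concave and nondecreasing. Both $m$ and $\Delta$ are continuous on $[0,1]$. For $\lambda,\tau\in[0,1]$,*

$$m(\lambda\tau)\ \ge\ \lambda m(\tau)+\tfrac\sigma2\lambda(1-\lambda)d(\tau)^2, \tag{2.5}$$

$$m(\tau)\ \ge\ \tau m(1)+\tfrac\sigma2(1-\tau)d(\tau)^2. \tag{2.6}$$

**Proof:**
The value $m(\tau)$ is the maximum of a strongly concave function over $x+\tau(Q-x)$. These sets grow with $\tau$, and the constraint is jointly convex in $(y,\tau)$. Hence $m$ is nondecreasing and concave, and so it is continuous on $(0,1]$. Continuity at zero follows from the closedness of $\Psi$. By strong concavity, $\frac\sigma2\|x(\tau)-x(\tau')\|^2\le|m(\tau)-m(\tau')|$. Thus $x(\cdot)$ is continuous, and so are $\Psi(x(\cdot))$ and $\Delta$.

The point $x+\lambda(x(\tau)-x)$ is feasible for the coefficient $\lambda\tau$. By (2.2), the decrease of the model at this point is at least the right-hand side of (2.5).

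Apply this estimate to $y=x+\tau(x(1)-x)$, and use strong concavity at the maximizer $x(\tau)$. Since $\|x(\tau)-y\|\ge|d(\tau)-\tau d(1)|$, we get

$$m(\tau)\ge\tau m(1)+\tfrac\sigma2\big[\tau(1-\tau)d(1)^2+(d(\tau)-\tau d(1))^2\big].$$

The bracket equals $(1-\tau)d(\tau)^2+\tau(d(\tau)-d(1))^2$, which proves (2.6). □

We call problem (2.1) *Euclidean* if the norm is Euclidean and $\Psi=\frac\sigma2\|\cdot\|^2+\mathrm{Ind}_Q$. All our examples are Euclidean, and each includes its starting point. Rescaling the variables and the objective maps runs of (2.3) to runs with the same coefficients. It also preserves $L/\sigma$ and $r/(\sigma D^2)$. Therefore, in an example we may fix any convenient $\sigma$ and $D$.

Some examples are easier to analyze in a degenerate form. Let $Y$ be a box, $\varphi$ a continuous convex function on $Y$, and $g$ a smooth convex function. For $x=(y,z)$ and $\epsilon\ge0$, put

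$$\begin{gathered}Q=\{(y,z):\ y\in Y,\ \varphi(y)\le z\le\max\nolimits_Y\varphi\},\qquad f(x)=g(y)+z,\\ \|x\|_\epsilon^2=|y|^2+\epsilon z^2,\qquad\Psi=\tfrac\sigma2\|\cdot\|_\epsilon^2+\mathrm{Ind}_Q.\end{gathered} \tag{2.7}$$

For $\epsilon>0$, this is a Euclidean problem in which $f$ inherits the smoothness constants of $g$. As $\epsilon\to0$, the diameter of $Q$ tends to that of $Y$.

By *exact line search* we mean any choice $\tau_t\in\mathrm{Arg}\min_{\tau\in[0,1]}\bar f(x_t(\tau))$.

**Lemma 3** *Fix $x_0$ and $T$ in problem (2.7). Let the coefficients be either prescribed or found by exact line search. If every run for $\epsilon=0$ satisfies $r(x_T)>\gamma$, then so does every run for all small $\epsilon>0$.*

**Proof:**
For $\epsilon=0$, the point $x(\tau)=(1-\tau)x+\tau v$ is still unique. Indeed, if $\tau>0$, then $v$ lies on the graph of $\varphi$, and the remaining problem in $y$ is strictly convex.

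The objective of the subproblem is jointly continuous in $(\epsilon,x,\tau,v)$, and $v$ runs over the compact set $Q$. Hence $x(\tau)$ is continuous in $(\epsilon,x,\tau)$. The residual is continuous in $(\epsilon,x)$.

Suppose there are runs with $r(x_T)\le\gamma$ for a sequence $\epsilon\to0$. A subsequence of them converges to a run for $\epsilon=0$ which obeys the same rule and has $r(x_T)\le\gamma$. This is a contradiction. □

## 3 Nonincreasing coefficients

Let $L\ge\sigma$. By (2.4) and (2.6),

$$r(x_{t+1})\le(1-\tau_t)r(x_t)+\tfrac12(L-\sigma+\sigma\tau_t)\tau_t^2D^2 .$$

Take $\tau_t=\frac3{t+3}$, multiply by $(t+1)(t+2)(t+3)$, and sum. This gives

$$r(x_T)\ \le\ \frac{9(L-\sigma)D^2}{4(T+2)}+\frac{27\sigma D^2}{2(T+1)(T+2)}. \tag{3.1}$$

We show that the first term is unavoidable for all sequences

$$1=\tau_0\ge\tau_1\ge\dots\ge\tau_{T-1}>0. \tag{3.2}$$

The condition $\tau_0=1$ is not a restriction. If all coefficients are less than one, a steep linear function $f$ on a segment makes $r(x_T)$ arbitrarily large.

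Put

$$W_t=\prod_{i=t+1}^{T-1}(1-\tau_i),\qquad S_k=\sum_{t=0}^kW_t .$$

Then $S_k\le T$ and $\sum_{t=0}^{T-1}\tau_tW_t=1$.

**Lemma 4** *Let $q>1$ and $\sum_{t=0}^l\tau_tW_t\ge\omega_0>0$ for some $l<T$. Then there is $k\le l$ with*

$$\tau_k^qS_k\ \ge\ \Big(\frac{q-1}q\,\omega_0\Big)^qT^{1-q}. \tag{3.3}$$

**Proof:**
Let $A=\max_{k\le l}\tau_k^qS_k$. Summing over $t\le l$ with $W_t>0$, we have

$$\omega_0\le A^{1/q}\sum_tW_tS_t^{-1/q}\le A^{1/q}\int_0^Tu^{-1/q}du=\tfrac q{q-1}A^{1/q}T^{1-1/q}.\qquad\square$$

**Example 1** Fix $k<T$ and set $a=\tau_k/2$. Let $g$ be an even convex function of one variable such that

$$h\stackrel{\rm def}=g'(a)-\sigma a>0. \tag{3.4}$$

Consider (2.7) with $\epsilon=0$, $Y=[-1,1]$ and $\varphi(y)=h|y|$. The set $Q$ is a triangle, $x_*=0$, and $r(y,z)\ge z$. We start at $x_0=(a,ha)$.

A step from a point $(a,z)$ finds its first coordinate from the problem

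$$\min_y\big\{g'(a)y+\tfrac\sigma2y^2+h|y-(1-\tau)a|:\ |y-(1-\tau)a|\le\tau\big\}. \tag{3.5}$$

By (3.4), the derivative of this function vanishes at $y=-a$. This point is feasible whenever $\tau\ge2a$. By symmetry, for all $t\le k$ we get

$$y_{t+1}=-y_t,\qquad z_{t+1}=(1-\tau_t)z_t+(2-\tau_t)ha .$$

All later steps satisfy $z_{t+1}\ge(1-\tau_t)z_t$. Therefore,

$$r(x_T)\ \ge\ haS_k. \tag{3.6}$$

□

As in Wolfe's example [12], the iterates zigzag in a triangle. Here, however, the amplitude does not depend on $\tau_t$ as long as $\tau_t\ge 2a$. Decreasing the coefficient does not damp the oscillation. It only slows down the removal of the accumulated error $z_t$.

**Theorem 1** *Let $L>\sigma$. For every sequence (3.2), there is a two-dimensional Euclidean problem in $\mathcal P(L,\sigma,D)$ with quadratic $f$ such that*

$$r(x_T)\ \ge\ \frac{(L-\sigma)D^2}{100\,T}. \tag{3.7}$$

**Proof:**
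By Lemma 4 with $q=2$ and $\omega_0=1$, there is $k$ with $\tau_k^2S_k\ge\frac1{4T}$. Take $g(y)=\frac L2y^2$ in Example 1. Then $h=(L-\sigma)a$, and (3.6) gives $r(x_T)\ge\frac{L-\sigma}{16T}>\frac{L-\sigma}{20T}$. Since $\operatorname{diam}Y=2$, we can apply Lemma 3 with $D^2=5$. □

In particular, take $\tau_t=\frac{6(t+1)}{(t+2)(2t+3)}$. With these coefficients, Type I guarantees $r(x_T)\le\frac{27L^2D^2}{\sigma(T+1)(2T+1)}$ by inequality (5.5) of [10], while Type II is subject to (3.7).

The same example covers gradients that are Hölder continuous with degree $\nu\in(0,1)$ and constant $G_\nu\ge2\sigma D^{1-\nu}$. Rescale so that $D=3$ and $G_\nu=2^{1-\nu}$, which forces $\sigma\le\frac12$. For $g(y)=\frac{|y|^{1+\nu}}{1+\nu}$ we have $h\ge\frac12a^\nu$. Lemmas 3 and 4, with $q=1+\nu$, give $r(x_T)\ge c_\nu G_\nu D^{1+\nu}T^{-\nu}$ for some $c_\nu>0$. The rate proved in [10] for Type I is $O(T^{-2\nu})$.

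## 4 Exact line search

A single coefficient can always be a bad one. However, by (2.5), each bad scale makes the ratio $m(\tau)/\tau$ larger at all smaller scales. The next lemma accumulates this effect. Denote $\alpha=\sigma/L$.

**Lemma 5** *For every $x\in Q$ and $\tau\in(0,1]$,*

$$r(x)\ \le\ \tfrac12LD^2\tau^{1+\alpha}+\tau^{\alpha-1}\Delta(\tau)+\alpha\int_\tau^1\Delta(u)u^{\alpha-2}du. \tag{4.1}$$

**Proof:**
By Lemma 2, the function $m$ is Lipschitz on $[\tau,1]$. Let it be differentiable at $u$. Letting $\lambda\uparrow1$ in (2.5), we obtain

$$um'(u)\ \le\ m(u)-\tfrac\sigma2d(u)^2\ \stackrel{(2.4)}\le\ (1-\alpha)m(u)+\alpha\Delta(u).$$

This means that $(u^{\alpha-1}m(u))'\le\alpha\Delta(u)u^{\alpha-2}$. Integrate over $[\tau,1]$, and use $r(x)\le m(1)$ and $m(\tau)\le\Delta(\tau)+\frac12LD^2\tau^2$. □

**Theorem 2** *Apply method (2.3) with exact line search to a problem in $\mathcal P(L,\sigma,D)$, with any norm. Let $T\ge1$.*

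1. *If $L<\sigma$, then $r(x_T)\le(L/\sigma)^Tr(x_0)$.*
2. *If $L=\sigma$, then $r(x_{T+1})\le5LD^2e^{-\sqrt{2T}}$.*
3. *If $L>\sigma$, then*

$$r(x_T)\ \le\ \frac{LD^2}2\Big(\frac{2p(p+1)}T\Big)^p,\qquad p=\frac{L+\sigma}{L-\sigma}. \tag{4.2}$$

**Proof:**
The total weight of the values of $\Delta$ in (4.1) is

$$N(\tau)=\tau^{\alpha-1}+\alpha\int_\tau^1u^{\alpha-2}du=1+\int_\tau^1u^{\alpha-2}du .$$

Exact line search maximizes $\Delta$. Hence, with $E=\frac12LD^2$, for every $\tau\in(0,1]$ we have

$$r(x_{t+1})\ \le\ \Big(1-\frac1{N(\tau)}\Big)r(x_t)+\frac{E\tau^{1+\alpha}}{N(\tau)}. \tag{4.3}$$

The choice $\tau=1$ shows that $r(x_t)\le E$ for $t\ge1$.

If $\alpha>1$, then $N(\tau)\to\frac\alpha{\alpha-1}$ as $\tau\to0$. This proves item 1.

If $\alpha=1$, then $N(\tau)=1+\ln\frac1\tau$, and (4.3) implies $r(x_{T+1})\le E\big(\tau^2+e^{-T/N(\tau)}\big)$. For $T\ge2$, item 2 follows by choosing $N(\tau)=\sqrt{T/2}$. For $T=1$, it follows from $r(x_2)\le E$.

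Let $\alpha<1$. Define

$$\eta_1=1,\qquad\eta_{t+1}=\eta_t\Big(1-\frac{\eta_t^{1/p}}{2(p+1)}\Big).$$

Assume that $r(x_t)\le E\eta_t$, and choose $\tau$ from $\tau^{1+\alpha}=\eta_t/2$. Since $1-\alpha=\frac2{p+1}$,

$$\frac1{N(\tau)}\ \ge\ (1-\alpha)\tau^{1-\alpha}=\frac2{p+1}\Big(\frac{\eta_t}2\Big)^{1/p}\ \ge\ \frac{\eta_t^{1/p}}{p+1}.$$

So (4.3) gives $r(x_{t+1})\le E\eta_t\big(1-\frac1{2N(\tau)}\big)\le E\eta_{t+1}$.

Finally, the inequality $(1-u)^{-1/p}\ge1+u/p$ yields $\eta_{t+1}^{-1/p}\ge\eta_t^{-1/p}+\frac1{2p(p+1)}$. Hence $\eta_T^{-1/p}\ge\frac T{2p(p+1)}$. □

If $L/\sigma$ is known, the line search can be replaced by sampling. Take $\tau_0=1$. For $t\ge1$, define $\tau$ by $\tau^{1+\alpha}=\eta_t/2$. Draw $\tau_t$ independently from the distribution with an atom of mass $\tau^{\alpha-1}/N(\tau)$ at $\tau$ and with density $\alpha u^{\alpha-2}/N(\tau)$ on $(\tau,1)$. By Lemma 5, inequality (4.3) then holds in expectation, and so does (4.2). Thus random coefficients overcome the barrier of Theorem 1. A related effect for gradient descent on separable functions was found in [1].

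Let us show that the exponent in (4.2) is exact.

**Theorem 3** *Let $L>\sigma$ and $T\ge L/\sigma$. There is a three-dimensional Euclidean problem in $\mathcal P(L,\sigma,D)$ with quadratic $f$, on which every run with exact line search satisfies*

$$r(x_T)\ \ge\ \frac{(L+\sigma)D^2}{160\,(8pT)^p}. \tag{4.4}$$

**Proof:**
The problem is a product of two blocks. The first one penalizes the intermediate coefficients. The second one rewards the coefficient $\tau=1$ by a small decrease.

Let $\sigma=1$ and $\rho=L+1$. Define positive numbers $a$, $b$, $\mu$ and a function $\chi$ by

$$16a^2=(8pT)^{-p},\qquad b^2=\tfrac12(L-1)a^2,\qquad\mu=1-\tfrac1{2T},\qquad\chi(u)=2a\min\Big\{1,\Big(\frac{4a}u\Big)^{1/p}\Big\}.$$

Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(y)=\rho a-\chi(a+y)$ for $y>0$. It is convex, because $\chi$ is nonincreasing and $\chi\le2a<\rho a$.

Consider problem (2.7) with $\epsilon=0$ in the variables $(y,w,z)$:

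$$Q=\{|y|\le1,\ |w|\le b,\ \varphi(y)\le z\le\varphi(1)\},\qquad f=\tfrac L2y^2+\tfrac\mu2w^2+z.$$

Then $r=\big(\frac\rho2y^2+z\big)+\frac{1+\mu}2w^2$. The step splits into independent steps in $(y,z)$ and in $w$. Accordingly, we write $\Delta=\Delta_1+\Delta_2$. We claim that $\tau=1$ is the unique maximizer of $\Delta$ at every point

$$(\pm a,\,w,\,\varphi(a)),\qquad b/2\le|w|\le b. \tag{4.5}$$

By symmetry, we may assume that $y=a$ and $w>0$.

*First block.* The step is directed to the point $(a-u,\varphi(a-u))$, where $u$ maximizes $\psi(u)-\frac\tau2u^2$ over $[a-1,R]$. Here

$$R=1+a>4a,\qquad\psi(u)=\rho au-\varphi(a-u)+\varphi(a).$$

The decrease of the objective is

$$\Delta_1(\tau)=\tau\psi(u)-\tfrac\rho2\tau^2u^2 .$$

The function $\psi$ is concave, $\psi(2a)=2\rho a^2$, and $\psi'(u)=\chi(u)$ for $u>a$. Put $\bar\tau=\chi(R)/R<\frac12$. For $\tau\ge\bar\tau$, the maximizer is the root $u\in[2a,R]$ of $\chi(u)=\tau u$. For $\tau<\bar\tau$, it is $u=R$.

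Let $e(u)=\psi(u)-\frac\rho2u\chi(u)$, so that $\Delta_1(\tau)=\tau e(u)$ for $\tau\ge\bar\tau$. On $[2a,4a]$, we have $e(u)=-(L-1)a(u-2a)$. For $u>4a$,

$$e'(u)=\chi(u)\Big[1-\frac\rho2\Big(1-\frac1p\Big)\Big]=0,$$

and hence $e(u)=e(4a)=-4b^2$.

If $\tau\ge\frac12$, then $u=2a/\tau$. If $\bar\tau\le\tau\le\frac12$, then $u\ge4a$. Thus

$$\Delta_1(\tau)=-4b^2\min\{\tau,1-\tau\},\qquad\bar\tau\le\tau\le1. \tag{4.6}$$

Note that $\chi(R)^2\le4a^2(16a^2)^{1/p}=\frac{a^2}{2pT}$ and $\rho/p=L-1$. Therefore, for $\tau<\bar\tau$,

$$\Delta_1(\tau)=\tau\Big[e(R)+\frac\rho2R^2(\bar\tau-\tau)\Big]\le-4b^2\tau+\frac\rho8\chi(R)^2\le-4b^2\tau+\frac{b^2}{8T}. \tag{4.7}$$

*Second block.* The new coordinate is $w(\tau)=\max\{-\mu w,\ (1-\tau)w-\tau b\}$. It is $2b$-Lipschitz in $\tau$, and $|w(\tau)|\le b$. So $\Delta_2$ is Lipschitz with constant $2(1+\mu)b^2<4b^2$. Moreover, $\Delta_2(0)=0$ and

$$\Delta_2(1)=\tfrac12(1+\mu)^2(1-\mu)w^2>\frac{w^2}{2T}\ge\frac{b^2}{8T}.$$

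Now we add the two blocks. By (4.6), $\Delta(1)=\Delta_2(1)$, and $\Delta(\tau)<\Delta(1)$ for $\frac12\le\tau<1$. For $\tau\le\frac12$, relations (4.6) and (4.7) give $\Delta(\tau)\le\frac{b^2}{8T}<\Delta(1)$. This proves the claim.

The step with $\tau=1$ maps the point (4.5) to $(\mp a,-\mu w,\varphi(a))$. Start at $x_0=(a,b,\varphi(a))$. Since $\mu^T\ge\frac12$, all points $x_0,\dots,x_T$ have the form (4.5). Hence

$$r(x_T)>\tfrac\rho2a^2=\tfrac\rho{32}(8pT)^{-p}.$$

As $T\ge L$, the squared diameter of the box is $4+4b^2<5$. It remains to apply Lemma 3 with $D^2=5$. □

## 5 Coefficients chosen in hindsight

In this section, one problem has to resist many sequences of coefficients at once. We minimize the squared norm over a centered ellipsoid.

Let $\sigma=1$, $L=\kappa\ge1$, $T\ge2$ and $n=4T^2$. We index the coordinates by $j=2T,\dots,n-1$. Let $b:[0,1]\to[0,1]$ be a strictly increasing function, and let $b_j=b(j/n)$. Put

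$$f(x)=\tfrac\kappa2|x|^2,\qquad Q=\Big\{x:\ \sum_jb_j(x^{(j)})^2\le1\Big\},\qquad\Psi=\tfrac12|\cdot|^2+\mathrm{Ind}_Q. \tag{5.1}$$

Then $r(x)=\frac{\kappa+1}2|x|^2$, and the squared diameter of $Q$ is $4/b_{2T}$.

For $\tau>0$, the constraint of the subproblem is $\sum_jb_j(y^{(j)}-(1-\tau)x^{(j)})^2\le\tau^2$. The optimality conditions give a multiplier $\lambda\ge0$ such that

$$x(\tau)^{(j)}=R(b_j)\,x^{(j)},\qquad R(b)=\frac{(1-\tau)\lambda b-\kappa}{\lambda b+1}. \tag{5.2}$$

For $\tau=0$, we put $R\equiv1$. In all cases, $R$ is nondecreasing on $[0,1]$, and $|R|\le\kappa$.

If $\lambda>0$, the constraint is active. Then

$$\tau^2=\sum_j\frac{b_j(\kappa+1-\tau)^2}{(1+\lambda b_j)^2}(x^{(j)})^2\ \le\ (\kappa+1)^2|x|^2\min\{1,\lambda^{-1}\}. \tag{5.3}$$

A step damps the coordinates near the root of $R$, but for $\kappa>1$ it amplifies those with small $b_j$. With an appropriate weight, the amplification always prevails.

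**Lemma 6** *Let $\kappa>1$, and let $\beta\in(0,\frac12)$ satisfy*

$$\kappa^\beta\cos\pi\beta>1. \tag{5.4}$$

*There is $\gamma=\gamma(\kappa,\beta)\in(0,1)$ such that every step from a point with $|x|\le\gamma$ satisfies*

$$\int_0^1\ln|R(b)|\ \beta b^{\beta-1}db\ \ge\ 0. \tag{5.5}$$

**Proof:**
The cases $\tau=0$ and $\lambda=0$ are trivial. Otherwise, (5.3) gives

$$\tau\le(\kappa+1)\gamma\min\{1,\lambda^{-\beta}\}. \tag{5.6}$$

We will take $\gamma\le\frac1{2(\kappa+1)}$, so that $\tau\le\frac12$. Put $k=\frac\kappa{1-\tau}\ge\kappa$. The integral in (5.5) equals $\ln(1-\tau)+\lambda^{-\beta}G(\lambda)$, where

$$G(\lambda)=\int_0^\lambda\ln\Big|\frac{u-k}{u+1}\Big|\ \beta u^{\beta-1}du .$$

We use two classical Mellin integrals, valid for $0<\beta<1$:

$$\int_0^\infty\ln\Big|1-\frac1u\Big|\,\beta u^{\beta-1}du=\pi\cot\pi\beta,\qquad\int_0^\infty\ln\Big(1+\frac1u\Big)\beta u^{\beta-1}du=\frac\pi{\sin\pi\beta}.$$

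They show that

$$G(\infty)=\frac{\pi(k^\beta\cos\pi\beta-1)}{\sin\pi\beta}\ \ge\ c_1\stackrel{\rm def}=\frac{\pi(\kappa^\beta\cos\pi\beta-1)}{\sin\pi\beta}>0 .$$

Let $u_0=\min\{1,\frac{\kappa-1}4\}$ and $c_2=\ln\frac{\kappa-u_0}{1+u_0}>0$. For $\lambda\le u_0$, we have $G(\lambda)\ge c_2\lambda^\beta$.

The integrand of $G$ is positive for $u<\frac{k-1}2$ and negative afterwards. Hence $G(\lambda)\ge\min\{G(u_0),G(\infty)\}$ for $\lambda\ge u_0$. With $c_0=\min\{1,c_1,c_2u_0^\beta\}$, both cases give

$$\lambda^{-\beta}G(\lambda)\ge c_0\min\{1,\lambda^{-\beta}\}.$$

Since $\ln(1-\tau)\ge-2\tau$, inequality (5.6) proves (5.5) with $\gamma=\frac{c_0}{2(\kappa+1)}$. □

**Theorem 4** *Let $\kappa=L/\sigma>1$, and let $\beta\in(0,\frac12)$ satisfy (5.4). There is $c=c(\kappa,\beta)>0$ with the following property. For any $T\ge2$ and $M\ge1$, some Euclidean problem in $\mathcal P(L,\sigma,D)$, of dimension less than $4T^2$, satisfies*

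$$r(x_T)\ \ge\ \frac{c\,LD^2}{M\,T^{1/\beta}} \tag{5.7}$$

*for every sequence of coefficients such that $r(x_t)\le Mr(x_0)$ for all $t<T$.*

**Proof:**
Take (5.1) with $b(\xi)=\xi^{1/\beta}$, so that $D^2=4(2T)^{1/\beta}$. Let all coordinates of $x_0$ be equal to $\gamma/\sqrt{Mn}$. The condition on the run ensures that $|x_t|\le\gamma$ for $t<T$.

Let $R_t$ be the function (5.2) of step $t$. Apply Lemma 1 to $\ell_t(\xi)=\ln\big(|R_t(b(\xi))|/\kappa\big)$. By Lemma 6, $\int_0^1\ell_t\ge-\ln\kappa$. Therefore,

$$\frac1n\sum_{j\in J}\ln|R_t(b_j)|\ \ge\ -\Big(1-\frac{|J|}n\Big)\ln\kappa\ \ge\ -\frac{\ln\kappa}T .$$

Sum these inequalities over $t$. Since $|J|\ge n/2$, the geometric mean of the numbers $\prod_t|R_t(b_j)|$, $j\in J$, is at least $\kappa^{-2}$. Consequently,

$$|x_T|^2\ \ge\ \frac{\gamma^2}{Mn}\sum_{j\in J}\prod_{t<T}R_t(b_j)^2\ \ge\ \frac{\gamma^2}{2M\kappa^4}.$$

Together with the value of $D^2$, this is (5.7). □

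**Corollary 1** *Let $L>\sigma$. Any rule for the coefficients that ensures $\bar f(x_t)\le\bar f(x_0)$ has worst-case residual at least $cLD^2T^{-\pi^2p/4}$ on $\mathcal P(L,\sigma,D)$ for $T\ge2$, where $c>0$ depends only on $L/\sigma$.*

**Proof:**
We check (5.4) for $\beta=\frac4{\pi^2p}$. Denote $A=8/\pi^2$. Since $\kappa=\frac{p+1}{p-1}$,

$$\beta\ln\kappa=\sum_{k\ge1}\frac A{2k-1}\,p^{-2k}.$$

By the product formula for the cosine,

$$-\ln\cos\pi\beta=\sum_{k\ge1}\frac{(2\beta)^{2k}}k\sum_{i\ge1}\frac1{(2i-1)^{2k}}\ \le\ \sum_{k\ge1}\frac{A^{2k-1}}k\,p^{-2k}.$$

The terms with $k=1$ in the two series coincide. For $k\ge2$, we have $A^{2k-2}<\frac k{2k-1}$, because $A^2<\frac23$ and $A^4<\frac12$. □

Thus the best exponent for descent rules lies between $p$ and $\frac{\pi^2}4p$. Theorem 4 also excludes a superpolynomial rate for rules whose residuals exceed the initial one by at most a polynomial factor in $T$.

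For $\kappa=1$, no step in problem (5.1) can increase the objective. This lets us drop all conditions on the coefficients. The products that arise below are those of Newman's theorem on rational approximation of $|x|$, and we follow his idea of integrating their logarithm [11].

**Theorem 5** *Let $L\ge\sigma$ and $T\ge2$. There is a Euclidean problem in $\mathcal P(L,\sigma,D)$, of dimension less than $4T^2$, such that for all $\tau_0,\dots,\tau_{T-1}\in[0,1]$,*

$$r(x_T)\ \ge\ \frac{\sigma D^2}{512\,T^2}\,e^{-2\pi\sqrt{T+2}}. \tag{5.8}$$

**Proof:**
It is enough to consider $L=\sigma=1$. Take (5.1) with $b(\xi)=e^{-K(1-\xi)}$, where $K=\pi\sqrt{T+2}$. We can put $D^2=4e^K$. Let all coordinates of $x_0$ be equal to $\frac1{4T\sqrt n}$. Since $|R_t|\le1$, we have $|x_t|\le\frac1{4T}$ for all $t$.

If $\tau_t=0$ or $\lambda_t=0$, then $|R_t|\equiv1$, and we put $\ell_t\equiv0$. Otherwise, (5.3) gives $\tau_t\le\frac1{2T}$, and we put

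$$\ell_t(\xi)=\ln\Big|\frac{(1-\tau_t)\lambda_tb(\xi)-1}{(1-\tau_t)\lambda_tb(\xi)+1}\Big| .$$

In both cases, $|R_t(b(\xi))|\ge(1-\frac1{2T})e^{\ell_t(\xi)}$, and

$$\int_0^1\ell_t(\xi)\,d\xi\ \ge\ \frac1K\int_0^\infty\ln\Big|\frac{u-1}{u+1}\Big|\frac{du}u=-\frac{\pi^2}{2K}.$$

By Lemma 1, the average of $\sum_t\ell_t(j/n)$ over $j\in J$ is at least $-\frac{\pi^2T^2}{2K(T-1)}\ge-\frac K2$. Using $|J|\ge n/2$ and $(1-\frac1{2T})^T\ge\frac12$, we conclude that

$$r(x_T)=|x_T|^2\ \ge\ \frac1{16T^2n}\cdot\frac n2\cdot\frac{e^{-K}}4=\frac{D^2e^{-2K}}{512\,T^2}.\qquad\square$$

Combining Theorems 2 and 5, we see that method (2.3) admits a worst-case linear rate on $\mathcal P(L,\sigma,D)$ if and only if $L<\sigma$. For $L=\sigma$, its best rate is $e^{-\Theta(\sqrt T)}$.

Two questions remain open for $L>\sigma$. We do not know the exact exponent for the best descent rule. Also, for unrestricted runs we have proved only (5.8), and not a polynomial lower bound.

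## 6 Second-order trust-region method

We now replace the assumption on $\nabla f$ by $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|$ on $Q$. Denote the condition number by $\omega=HD/\sigma$. The following scheme is method (6.1) of [10] and Algorithm 2 of [3].

> **Contracting Trust-Region Method** $\qquad$ (6.1)
>
> 1. Take $x_0\in Q$.
> 2. For $t\ge0$, let $x_{t+1}$ be the minimizer over $y\in(1-\tau_t)x_t+\tau_tQ$ of
> $$\langle\nabla f(x_t),y-x_t\rangle+\tfrac12\langle\nabla^2f(x_t)(y-x_t),y-x_t\rangle+\Psi(y).$$

Without strong convexity, this method attains the rate $O(HD^3/T^2)$ with nonincreasing coefficients [3, Theorem 3]. Strong convexity cannot improve this bound until $T$ is of order $\omega$.

**Theorem 6** *Let $1\le T\le\omega/48$. For every sequence (3.2), there is a two-dimensional Euclidean problem with parameters $H,\sigma,D$, on which method (6.1) satisfies*

$$r(x_T)\ \ge\ \frac{HD^3}{25000\,T^2}. \tag{6.2}$$

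**Proof:**
Rescaling the variables preserves $\omega$ and $HD^3$, so we take $D=3$. The steps with $\tau_t<24/\omega$ contribute at most $\frac12$ to $\sum_t\tau_tW_t=1$. Apply Lemma 4 to the other steps, with $q=3$ and $\omega_0=\frac12$. We obtain an index $k$ such that

$$\tau_k\ge\frac{24}\omega=\frac{8\sigma}H,\qquad\tau_k^3S_k\ge\frac1{27T^2}.$$

In Example 1, with $a=\tau_k/2$, choose the even function $g$ with $g''(y)=H\max\{a-|y|,0\}$. It is convex, and $g''$ is $H$-Lipschitz. Since $a\ge4\sigma/H$,

$$h=\tfrac12Ha^2-\sigma a\ge\tfrac14Ha^2 .$$

As $g''(\pm a)=0$, the steps $t\le k$ of method (6.1) are again given by (3.5). All later steps satisfy $z_{t+1}\ge(1-\tau_t)z_t$. Hence (3.6) applies, and

$$r(x_T)\ge\frac H{32}\tau_k^3S_k\ge\frac H{864\,T^2}>\frac{HD^3}{25000\,T^2}.$$

The proof of Lemma 3 uses only continuity of the model and its strict convexity in $y$. So it also holds for (6.1), and gives the required problem with $\epsilon>0$. □

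The scale $\omega$ in this theorem is the right one. Let $\omega\ge1$ and $\tau=1/\omega$. Define $m$, $d$ and $\Delta$ as in Section 2, but for the quadratic model. Strong convexity gives $d^2\le2m/\sigma$ and $\|x-x_*\|^2\le2r(x)/\sigma$. Testing the model at $x+\tau(x_*-x)$, we get

$$m\ge\tau r(x)-\tfrac H6\tau^3\|x-x_*\|^3\ge\tfrac23\tau r(x),\qquad\Delta\ge m-\tfrac H6\tau Dd^2\ge\tfrac23m .$$

Thus each such step multiplies the residual by at most $1-\frac4{9\omega}$.

Let us compare this with the second-order method of Type I, which is Algorithm 1 of [3]. With the coefficients $\tau_0=1$ and $\tau_t=(1+\sqrt{\omega/2})^{-1}$ for $t\ge1$, Theorem 2 of [3] gives

$$r(x_T)\ \le\ \frac{HD^3}2\exp\Big(-\frac{T-1}{1+\sqrt{\omega/2}}\Big).$$

This method reaches the accuracy $\frac{HD^3}{11\,\omega^2}$ in $O(\sqrt\omega\ln\omega)$ iterations. By Theorem 6, method (6.1) with any prescribed nonincreasing coefficients needs more than $\omega/48$ iterations to guarantee the same accuracy at its last point.
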